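\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the explicit continuation method\\
with L-BFGS updating formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Luo, Lv and
Xiao for their explicit continuation method (Eptctr) for linearly constrained
optimization. The original proof analyzes the eigenvalues of the L-BFGS matrices,
bounds them uniformly, and deduces a positive lower bound for the time-stepping
sizes. The new proof needs none of these steps. It writes the L-BFGS matrix as a
sum of two squares and shows that, if the projected gradients stay away from zero,
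the number of accepted steps can be neither infinite nor finite. The assumptions
and the conclusion are unchanged. The proof also covers two situations that the
original estimates pass over: a trial step may leave the level set, and a rejected
step enters the next L-BFGS matrix.
\end{abstract}

\section{Introduction}

We are concerned with the optimization problem
\begin{equation}
  \min_{x\in\Re^n} f(x) \quad \text{subject to} \quad Ax=b, \label{PROB}
\end{equation}
where $A\in\Re^{m\times n}$ has full row rank and $b\in\Re^m$. Continuation methods
solve it by following a projected gradient flow to an equilibrium point
\cite{LLS2020,Tanabe1980}. The Eptctr method of Luo, Lv and Xiao \cite{LLX2021}
preconditions this flow with the limited-memory BFGS (L-BFGS) formula of Ullah,
Sabi'u and Shah \cite{USS2021}, and it controls the time step by a trust-region
ratio. The main theorem of \cite{LLX2021} states that the projected gradients tend
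to zero along a subsequence, provided that, on the constrained level set, $f$ is
bounded below and $\nabla f$ is Lipschitz continuous.

The proof in \cite{LLX2021} determines the eigenvectors of the L-BFGS matrix and a
quadratic equation for its two nontrivial eigenvalues. From them it derives uniform
bounds on the matrices, then a lower bound on the time steps, and finally the
theorem. Luo, Xiao, Lv and Zhang \cite{LXLZ2020} take the same route for the
unconstrained problem. The simplest treatment of this matrix that we know of is the
later one of Luo and Xiao \cite{LX2021}, who estimate the eigenvalues from the trace
and the determinant of its inverse. Their convergence analysis concerns a modified
method and assumes a bounded Hessian on the whole feasible set.

Here we replace the spectral analysis by a one-line identity. We also dispense with
the uniform bounds. It is enough to bound the matrix directly after an accepted
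step, because for small time steps one acceptance then forces the next. The whole
argument uses only inner products, the mean value theorem and the convergence of
bounded monotone sequences.

Several ingredients are classical. Our identity is the product form of the BFGS
update \cite{NW1999}, written for the scaling of \cite{USS2021}. Proving sufficient
descent by an elementary inequality between squares is in the spirit of Hager and
Zhang \cite{HZ2005}. The success of short steps and the distinction between finitely
and infinitely many successes belong to standard trust-region theory
(\cite[Section 6.4]{CGT2000}; see \cite{RB2026} for a recent account), and the
continuity argument that keeps a step inside the level set is folklore. What we add
is their use without uniform bounds, together with the recurrence \eqref{REC} for
rejected steps. No result of the cited works is assumed.

Section 2 recalls the method and proves the identity. Section 3 proves the
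convergence theorem, and Section 4 concludes.

\section{The explicit continuation method with L-BFGS updating formulas}

This section describes the trial step, the L-BFGS matrix and the time-step control
of \cite{LLX2021}, in that order. Throughout, $\|\cdot\|$ is the Euclidean norm or
the induced matrix norm.

\subsection{The explicit continuation method}

Let $P=I-A^T(AA^T)^{-1}A$ be the orthogonal projection onto the null space of $A$.
A feasible point $x$ satisfies the Karush-Kuhn-Tucker conditions of problem
\eqref{PROB} exactly when $P\nabla f(x)=0$. We write $g_k=\nabla f(x_k)$ and
$p_k=Pg_k$. For a time-stepping size $\Delta t_k>0$, the trial step is
\begin{equation}
  s_k=-\alpha_kH_kp_k, \qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}.
  \label{STEP}
\end{equation}
Note that $0<\alpha_k<\min\{1,\Delta t_k\}$.

\subsection{The L-BFGS quasi-Newton updating formula}

Fix $\theta>0$ and let $H_0=I$. Given $s_k$ and the difference $y_k$ of projected
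gradients specified in Algorithm \ref{ALG} below, the next matrix is
\begin{equation}
  H_{k+1}=\begin{cases}
    I-y_ku_k^T-u_ky_k^T+2\|y_k\|^2u_ku_k^T,
       & \text{if } |s_k^Ty_k|>\theta\|s_k\|^2,\\
    I, & \text{otherwise},
  \end{cases} \label{LBFGS}
\end{equation}
where $u_k=s_k/(s_k^Ty_k)$ in the first case, so that $u_k^Ty_k=1$.

\begin{lemma}\label{LEMH}
For all $z\in\Re^n$ we have $z^TH_{k+1}z\ge\frac12\|z\|^2$. In the first case of
\eqref{LBFGS}, we also have
\begin{gather}
  z^TH_{k+1}z=\|z-(u_k^Tz)y_k\|^2+\|(u_k^Tz)y_k\|^2, \label{SOS}\\
  H_{k+1}y_k=\|y_k\|^2u_k, \label{SEC}\\
  \|H_{k+1}\|\le 2(1+\|y_k\|\|u_k\|)^2. \label{NORM}
\end{gather}
\end{lemma}

\begin{proof}
The second case is trivial. In the first, put $W=y_ku_k^T$. Then
\[
  H_{k+1}=I-W-W^T+2W^TW=(I-W)^T(I-W)+W^TW.
\]
This gives \eqref{SOS}--\eqref{NORM}, since $Wy_k=y_k$ and $\|W\|=\|y_k\|\|u_k\|$.
The lower bound follows from \eqref{SOS} and
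$\|v\|^2+\|w\|^2\ge\frac12\|v+w\|^2$.
\end{proof}

\subsection{The trusty time-stepping scheme}

Put $D_k=-g_k^Ts_k$. The reduction predicted by the model of \cite{LLX2021} is
$\frac{1+0.5\Delta t_k}{1+\Delta t_k}D_k=(1-\alpha_k/2)D_k$. The ratio of the actual
to the predicted reduction determines the next time step:
\begin{equation}
  \rho_k=\frac{f(x_k)-f(x_k+s_k)}{(1-\alpha_k/2)D_k}, \qquad
  \Delta t_{k+1}=\begin{cases}
    \gamma_1\Delta t_k, & \text{if } |1-\rho_k|\le\eta_1,\\
    \Delta t_k,         & \text{if } \eta_1<|1-\rho_k|<\eta_2,\\
    \gamma_2\Delta t_k, & \text{if } |1-\rho_k|\ge\eta_2.
  \end{cases} \label{RULE}
\end{equation}
The step is accepted if $\rho_k>\eta_a$. We allow any constants with
\[
  0<\gamma_2<1<\gamma_1, \qquad 0<\eta_1<\eta_2\le 1-\eta_a<1.
\]
Thus a step with $|1-\rho_k|\le\eta_1$ is accepted, and a rejection multiplies the
time step by $\gamma_2$. With $\gamma_1=2$, $\gamma_2=0.5$, $\eta_1=0.25$,
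$\eta_2=0.75$, $\eta_a=\theta=10^{-6}$ and $\Delta t_0=10^{-2}$, Algorithm \ref{ALG}
is Algorithm 1 of \cite{LLX2021}.

\begin{algorithm}[ht]
\caption{The Eptctr method \cite{LLX2021}}\label{ALG}
\begin{algorithmic}[1]
\STATE Choose a tolerance $\epsilon\ge0$ and $\Delta t_0>0$. Project the initial
  point onto $\{x: Ax=b\}$ to obtain $x_0$. Set $H_0=I$, $y_{-1}=0$ and $k=0$.
\WHILE{$\|p_k\|>\epsilon$}
  \STATE Compute $s_k$ from \eqref{STEP}, and $\rho_k$ and $\Delta t_{k+1}$ from
    \eqref{RULE}.
  \IF{$\rho_k>\eta_a$}
    \STATE Accept: $x_{k+1}=x_k+s_k$ and $y_k=p_{k+1}-p_k$.
  \ELSE
    \STATE Reject: $x_{k+1}=x_k$ and $y_k=y_{k-1}$.
  \ENDIF
  \STATE Define $H_{k+1}$ by \eqref{LBFGS} and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analysis}

We first record that the method is a feasible descent method. The vector
$H_{k+1}p_{k+1}$ is a linear combination of $p_{k+1}$, $s_k$ and $y_k$. By induction,
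every $s_k$ and $y_k$ lies in the null space of $A$. Hence $Ax_k=b$ and
$D_k=-p_k^Ts_k$, and Lemma \ref{LEMH} gives
\begin{equation}
  D_k=\alpha_kp_k^TH_kp_k\ge\tfrac12\alpha_k\|p_k\|^2>0. \label{DK}
\end{equation}
By \eqref{RULE}, every accepted step therefore satisfies
\begin{equation}
  f(x_k)-f(x_{k+1})\ge\tfrac14\eta_a\alpha_k\|p_k\|^2. \label{DEC}
\end{equation}
In particular, all iterates lie in the constrained level set
\[
  S_f=\{x:\ f(x)\le f(x_0),\ Ax=b\}.
\]
Next, we show that short steps succeed.

\begin{lemma}\label{LEMS}
Let $f:\Re^n\to\Re$ be continuously differentiable, and let $L>0$ satisfy
\begin{equation}
  \|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\| \quad \text{for all } x,x'\in S_f.
  \label{LIP}
\end{equation}
Then $s_k$ is accepted and $\Delta t_{k+1}=\gamma_1\Delta t_k$ whenever
\begin{equation}
  \alpha_k\le\tfrac12\eta_1 \quad\text{and}\quad L\|s_k\|^2\le\tfrac12\eta_1D_k.
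  \label{SHORT}
\end{equation}
Condition \eqref{SHORT} holds if $\|H_k\|\le M$ and
$\Delta t_k\le\delta(M):=\eta_1/(2+4LM^2)$.
\end{lemma}

\begin{proof}
Assume \eqref{SHORT} and let $\varphi(\tau)=f(x_k+\tau s_k)-f(x_k)$ for
$0\le\tau\le1$. Wherever $\varphi(\tau)\le0$, the point $x_k+\tau s_k$ lies in $S_f$,
so that
\begin{equation}
  |\varphi'(\tau)+D_k|\le L\|s_k\|^2\le\tfrac12\eta_1D_k, \label{PHI}
\end{equation}
and hence $\varphi'(\tau)<0$. If $\varphi$ were positive at some point, then at its
last zero before that point we would have $\varphi'\ge0$, which is impossible. Thus
\eqref{PHI} holds on all of $[0,1]$. By the mean value theorem,
$-\varphi(1)=(1+e)D_k$ with $|e|\le\eta_1/2$, and so
\[
  |\rho_k-1|=\frac{|e+\alpha_k/2|}{1-\alpha_k/2}\le\frac{3\eta_1/4}{3/4}=\eta_1.
\]
This proves the first claim. The second follows from
$\|s_k\|^2\le\alpha_k^2M^2\|p_k\|^2\le2\alpha_kM^2D_k$, where we used \eqref{DK}.
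\end{proof}

We can now prove Theorem 1 of \cite{LLX2021}.

\begin{theorem}\label{THM}
Let $f:\Re^n\to\Re$ be continuously differentiable, bounded below on $S_f$, and
satisfy \eqref{LIP}. Then Algorithm \ref{ALG} with $\epsilon=0$ either stops at a
point with $Pg_k=0$ or generates an infinite sequence with
\[
  \liminf_{k\to\infty}\|Pg_k\|=0.
\]
In particular, it stops after finitely many iterations for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Suppose, to the contrary, that the sequence is infinite and $\inf_k\|p_k\|>0$.

\medskip
(i) \emph{Infinitely many steps are accepted.} Since $f(x_k)$ is nonincreasing and
bounded below, \eqref{DEC} shows that $\alpha_k\to0$, and hence $\Delta t_k\to0$,
along the accepted steps. If $s_k$ is accepted, then $\|y_k\|\le L\|s_k\|$ by
\eqref{LIP}, so \eqref{LBFGS} and \eqref{NORM} give
$\|H_{k+1}\|\le M:=2(1+L/\theta)^2$. If moreover $k$ is large, then
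$\Delta t_{k+1}\le\gamma_1\Delta t_k\le\delta(M)$. By Lemma \ref{LEMS}, $s_{k+1}$ is
then accepted too and enlarges the time step. By induction, the same is true of all
later steps. Hence $\Delta t_k\to\infty$, a contradiction.

\medskip
(ii) \emph{Finitely many steps are accepted.} From now on, $k$ is sufficiently large.
Every step is rejected, so $p_k=p$ and $y_k=y$ are constant, and $\Delta t_k\to0$.
By Lemma \ref{LEMS}, these rejections force
\begin{equation}
  \|H_k\|\to\infty \quad\text{and}\quad \eta_1D_k<2L\|s_k\|^2. \label{BLOW}
\end{equation}
In particular $H_{k+1}\ne I$, so $|s_k^Ty|>\theta\|s_k\|^2$. Therefore the numbers
$\beta_k=u_k^Tp=-D_k/(s_k^Ty)$ satisfy $0<|\beta_k|<2L/(\eta_1\theta)$. Since
$s_{k+1}$ is a multiple of $H_{k+1}p$, equations \eqref{SOS} and \eqref{SEC} give
\begin{equation}
  \beta_{k+1}=\frac{p^TH_{k+1}p}{y^TH_{k+1}p}
  =\beta_k+\frac{\|p-\beta_ky\|^2}{\beta_k\|y\|^2}. \label{REC}
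\end{equation}
The increment has the sign of $\beta_k$, so the bounded sequence $\{\beta_k\}$ is
monotone and has a limit $\beta\ne0$. Letting $k\to\infty$ in \eqref{REC} yields
$p=\beta y$. By \eqref{SEC}, $s_{k+1}$ is then a multiple of $u_k$, that is,
$u_{k+1}=u_k$. Thus $H_k$ is eventually constant, which contradicts \eqref{BLOW}.
\end{proof}

\begin{remark}
Algorithm \ref{ALG} follows line 17 of Algorithm 1 in \cite{LLX2021} as printed: a
rejection keeps the old $y$ but does not restore the old $s$. One may instead keep
$H_{k+1}=H_k$ after a rejection, as in the L-BFGS phase of \cite{LX2021,LXLZ2020}.
One may also read $s_k$ in \eqref{LBFGS} as $x_{k+1}-x_k=0$, which gives
$H_{k+1}=I$. The theorem holds under both conventions. Case (i) is unchanged, and
case (ii) ends at \eqref{BLOW}, because $H_k$ is then eventually constant by
definition.
\end{remark}

\begin{remark}
Two estimates in the proof of Lemma 3 of \cite{LLX2021} need more justification than
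is given there. Its equation (47) applies \eqref{LIP} along the trial segment, which
has not been shown to lie in $S_f$. Its equation (43) obtains
$\|y_{k-1}\|\le L\|s_{k-1}\|$ from $s_{k-1}=x_k-x_{k-1}$, which in the printed
algorithm holds only after an acceptance. Lemma \ref{LEMS} settles the first point,
and case (ii) makes the second estimate unnecessary after a rejection.
\end{remark}

\section{Conclusion and Future Work}

The global convergence of Eptctr follows, under its original assumptions, from one
sum-of-squares identity and one application of the mean value theorem. No
eigenvalues, no inverse of $H_k$, no uniform bound on $H_k$ and no lower bound on
$\Delta t_k$ are required. Like the original theorem, the result is qualitative. A
quantitative study of the recurrence \eqref{REC} might bound the number of
consecutive rejections, and so lead to an iteration bound for the algorithm as
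printed.

\end{document}
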